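\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\A{{\mathcal A}}
\def\K{{\mathcal K}}
\def\W{{\mathcal W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal spatial prices through a Lipschitz envelope]{Existence of optimal spatial prices\\ through a Lipschitz envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the two spatial pricing models of Buttazzo and Carlier, on a compact metric space with a continuous transportation cost and a finite measure of customers. In the first model prices stay below a nonnegative ceiling which is finite somewhere. In the second they equal a given nonnegative lower semicontinuous function on a nonempty proper open subset. We give one short proof that an optimal price exists in both. The cost defines a pseudo-distance, and replacing a price by the Lipschitz envelope of its positive part preserves every profitable sale. It is therefore enough to maximize over a compact set of Lipschitz prices. No generalized concavity, convergence of sets or measurable selection is needed.
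\end{abstract}

\maketitle

\section{Introduction}

An agent sells a product in a region $Q$ and charges the price $p(y)$ at the point $y$. Travelling from $x$ to $y$ costs $c(x,y)$, so a customer based at $x$ buys at a point where $c(x,\cdot)+p(\cdot)$ is smallest. The agent knows the distribution $f$ of the customers and looks for the function $p$ that brings the largest income, ties being resolved in the agent's favour. Buttazzo and Carlier \cite{bc} studied this problem under two kinds of constraints.

\subsection{Prices under a ceiling}
In the first model every sale benefits the agent, but $p$ may not exceed a given function $p_0$. The existence of an optimal price is proved in \cite[Section 2]{bc}.

\subsection{Prices prescribed on a subregion}
In the second model $p$ must equal $p_0$ on an open set $Q_0$, and only the sales made outside $Q_0$ benefit the agent. Existence for this model is the main theorem of that paper, \cite[Theorem 5.3]{bc}.

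\bigskip

The difficulty is that admissible prices are merely lower semicontinuous. In \cite{bc} it is overcome by taking the customers' expenditure as the unknown. One then has to compare the two problems through $c$-transforms, to know that generalized concavity survives in the limit, and to follow the superdifferentials along a maximizing sequence. Similar uses of duality for principal-agent problems are found in Carlier \cite{carlier} and N\"oldeke and Samuelson \cite{ns}, and, for bilinear utilities, in the recent elementary proof of Hart and Nisan \cite{hn}. Another approach is to use a weaker convergence of price lists, as in Monteiro and Page \cite{mp}, in the $\Gamma$-convergence method of Ghisi and Gobbino \cite{gg}, and in Carlier and Zhang \cite{cz}. Of these, \cite[Theorem 4.2]{cz} is the closest to the second model. Its proof combines a reduction to profitable contracts, Hausdorff compactness of menus, convergence of the customers' utilities and measurable selections.

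Here we keep the price as the unknown and use only uniform convergence. The point is that any continuous cost is $1$-Lipschitz in $y$ for the pseudo-distance
\begin{equation}\label{delta}
\delta(y,z):=\max_{x\in Q}|c(x,y)-c(x,z)|,
\end{equation}
and that the single formula
\begin{equation}\label{env}
\widehat p(y):=\inf_{z\in Q}\big\{p_+(z)+\delta(y,z)\big\},\qquad p_+:=\max(p,0),
\end{equation}
turns any price into a nonnegative $1$-Lipschitz one without losing a profitable sale. Being $1$-Lipschitz is plainly preserved under limits, so there is no limit object to identify and no price to reconstruct from it. The only tools left are the Ascoli--Arzel\`a theorem and Fatou's lemma.

Formula \eqref{env} is the classical Pasch--Hausdorff envelope, familiar from McShane's extension theorem \cite{mcshane}. It appears in \cite[Section 3.1]{bc} when $c$ is itself a distance. The ideas of discarding negative prices and of lowering prices that nobody pays also come from \cite[Remark 4.1 and Proposition 5.2]{bc}; see \cite{cgss} for a similar use of the convex envelope. Our contribution is the observation that, with the choice \eqref{delta}, the Lipschitz envelope can replace duality for every continuous cost and for both models at once.

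Section \ref{form} sets up the problem, and Section \ref{exist} proves the existence of an optimal price. Since \cite[Theorem 5.3]{bc} also asserts that the problem in the expenditure variable has a solution, we deduce that statement as well. The last two sections contain examples and comments.

\section{Problem formulation}\label{form}

Throughout, $Q$ is a compact metric space, $c:Q\times Q\to\R$ is continuous, and $f$ is a finite nonnegative Borel measure on $Q$. The set $Q_0\subset Q$ is open and $Q_1:=Q\setminus Q_0$ is nonempty. The function $p_0:Q\to[0,+\infty]$ is finite at some point $a\in Q$, and its restriction to $Q_0$ is finite and lower semicontinuous (l.s.c.). The admissible prices are
$$\A:=\big\{p:Q\to\overline\R\ :\ p\text{ l.s.c.},\ p\le p_0\text{ on }Q,\ p=p_0\text{ on }Q_0\big\}.$$
For any function $p\le p_0$, admissible or not, the best choices of the customer $x$ form the set
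$$T_p(x):=\big\{y\in Q\ :\ c(x,y)+p(y)\le c(x,z)+p(z)\text{ for all }z\in Q\big\}.$$
With $\Omega_1(p):=\{x\in Q:T_p(x)\cap Q_1\neq\emptyset\}$, the agent's problem is
\begin{equation}\label{pb}
\max_{p\in\A}\Pi(p),\qquad \Pi(p):=\int_{\Omega_1(p)}\Big(\max_{y\in T_p(x)\cap Q_1}p(y)\Big)\,df(x).
\end{equation}

The first model of \cite{bc} is the case $Q_0=\emptyset$. The second is the case where $Q_0\neq\emptyset$ and $p_0=+\infty$ on $Q_1$. In that model \cite{bc} admits only finite prices; the maximizer found below is finite, so this makes no difference. The nonemptiness of $Q_0$ and $Q_1$ is implicit there: without $Q_0$ constant prices give unbounded profit when $f\neq0$, and without $Q_1$ there is nothing to choose.

It is convenient to set, for any $p\le p_0$,
$$r_p(x):=\sup\Big(\{0\}\cup\big\{p(y)\ :\ y\in T_p(x)\cap Q_1\big\}\Big).$$
The integrand of $\Pi(p)$, extended by zero outside $\Omega_1(p)$, is at most $r_p$, and equals $r_p$ when $p\ge0$.

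\begin{remark}\label{meas}
The integral in \eqref{pb} is well defined. If $p\in\A$ takes the value $-\infty$, then $\Omega_1(p)=Q$ and the integrand is identically $-\infty$. Otherwise $v_p:=\min_y\{c(\cdot,y)+p(y)\}$ is continuous, as a finite infimum of an equicontinuous family, and
$$G:=\{(x,y)\in Q\times Q_1\ :\ c(x,y)+p(y)\le v_p(x)\}$$
is compact. The integrand is the maximum of the continuous function $v_p(x)-c(x,y)$ over the section of $G$ at $x$. Hence it is bounded, and its domain and the sets where it is at least $t$ are compact, being projections of compact sets.
\end{remark}

\section{The existence result}\label{exist}

\subsection{Lipschitz prices}

The function $\delta$ in \eqref{delta} is continuous and symmetric, vanishes on the diagonal, and satisfies the triangle inequality. Let
$$\K:=\big\{q:Q\to\R\ :\ 0\le q\le p_0,\ \ |q(y)-q(z)|\le\delta(y,z)\text{ for all }y,z\in Q\big\}.$$
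Notice that we do not ask that $q=p_0$ on $Q_0$.

\begin{lemma}\label{lemenv}
For every function $p\le p_0$, the envelope $\widehat p$ in \eqref{env} belongs to $\K$ and satisfies $r_p\le r_{\widehat p}$ on $Q$.
\end{lemma}

\begin{proof}
We have $0\le\widehat p\le p_+\le p_0$, and $\widehat p$ is finite because $p_0(a)$ is. The triangle inequality then gives $\widehat p\in\K$. Let $y\in T_p(x)$ with $p(y)>0$. For all $z,z'\in Q$,
$$c(x,y)+p(y)\le c(x,z')+p(z')\le c(x,z)+\delta(z,z')+p_+(z').$$
Taking the infimum over $z'$ we get
\begin{equation}\label{key}
c(x,y)+p(y)\le c(x,z)+\widehat p(z)\qquad\forall z\in Q.
\end{equation}
The choice $z=y$ gives $p(y)\le\widehat p(y)\le p_+(y)=p(y)$. Thus $\widehat p(y)=p(y)$, and \eqref{key} says that $y\in T_{\widehat p}(x)$. Hence $r_p(x)\le r_{\widehat p}(x)$.
\end{proof}

The next lemma is the usual closed graph argument behind Berge's maximum theorem \cite{berge}, followed by Fatou's lemma as in \cite{bc,cz,hn}.

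\begin{lemma}\label{lemmax}
The functional $R(q):=\int_Q r_q\,df$ attains its maximum on $\K$.
\end{lemma}

\begin{proof}
The set $\K$ contains $0$, is closed under uniform convergence, is equicontinuous, and is bounded by $M:=p_0(a)+\max\delta$. By the Ascoli--Arzel\`a theorem it is compact. For $t>0$ the set
$$\big\{(q,x,y)\in\K\times Q\times Q_1\ :\ q(y)\ge t,\ y\in T_q(x)\big\}$$
is defined by weak inequalities between continuous functions, so it is compact too. Since $T_q(x)\cap Q_1$ is compact, the supremum defining $r_q(x)$ is attained, and the projection of the above set on $\K\times Q$ is $\{(q,x):r_q(x)\ge t\}$. Therefore $(q,x)\mapsto r_q(x)\in[0,M]$ is upper semicontinuous. By Fatou's lemma, applied to $M-r_{q_n}$ when $q_n\to q$, the functional $R$ is upper semicontinuous on the compact set $\K$.
\end{proof}

\subsection{Existence}

It remains to restore the prescribed prices on $Q_0$, which can only help the agent.

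\begin{theorem}\label{main}
Under the assumptions of Section \ref{form}, problem \eqref{pb} has a finite nonnegative solution. More precisely, if $q$ maximizes $R$ on $\K$, then
$$p_{opt}:=\begin{cases}p_0&\text{on }Q_0,\\ q&\text{on }Q_1\end{cases}$$
is such a solution.
\end{theorem}

\begin{proof}
Since $q\le p_0$, for every $t\in\R$ we have
$$\{p_{opt}>t\}=\{q>t\}\cup\{y\in Q_0:p_0(y)>t\}.$$
This set is open, so $p_{opt}\in\A$. Next, $p_{opt}\ge q$ with equality on $Q_1$, so $T_q(x)\cap Q_1\subset T_{p_{opt}}(x)$ and $r_q\le r_{p_{opt}}$. By Lemma \ref{lemenv}, for every $p\in\A$,
\[\Pi(p)\le R(\widehat p)\le R(q)\le\Pi(p_{opt}).\qedhere\]
\end{proof}

\subsection{The problem in the expenditure variable}

The auxiliary problem of \cite{bc} has played no role so far. We now check that the same function $q$ solves it. Consider the second model, so that $Q_0\ne\emptyset$ and $p_0=+\infty$ on $Q_1$. Let $\W$ be the set of functions on $Q$ of the form $w=\inf_{y\in Q_1}\{c(\cdot,y)-u(y)\}$, with $u:Q_1\to\R$ bounded above, and put
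\begin{gather*}
v_0(x):=\inf_{z\in Q_0}\{c(x,z)+p_0(z)\},\qquad w^c(y):=\inf_{x\in Q}\{c(x,y)-w(x)\},\\
\partial^{1,c}w(x):=\{y\in Q_1\ :\ w(x)+w^c(y)=c(x,y)\}.
\end{gather*}
The problem is
\begin{equation}\label{pbw}
\max_{w\in\W}J(w),\qquad J(w):=\int_{\{w\le v_0\}}\Big(w(x)-\min_{y\in\partial^{1,c}w(x)}c(x,y)\Big)\,df(x).
\end{equation}
It is well defined. Indeed $v_0$, $w$ and $w^c$ are continuous, and the inequalities $u\le w^c\le c(x,\cdot)-w(x)$ on $Q_1$ give $w(x)=\min_{Q_1}\{c(x,\cdot)-w^c\}$, so $\partial^{1,c}w(x)\ne\emptyset$. The argument of Remark \ref{meas} then applies to the compact set $\{(x,y):w(x)\le v_0(x),\ y\in\partial^{1,c}w(x)\}$.

\begin{theorem}\label{mainw}
In the second model, if $q$ maximizes $R$ on $\K$, then $w_{opt}:=\min_{y\in Q_1}\{c(\cdot,y)+q(y)\}$ solves \eqref{pbw}.
\end{theorem}

\begin{proof}
Denote by $j_w$ the integrand of $J(w)$, extended by zero to $Q$. Given $w\in\W$, let $p:=p_0$ on $Q_0$ and $p:=-w^c$ on $Q_1$. If $w(x)\le v_0(x)$ and $y\in\partial^{1,c}w(x)$, the definitions of $v_0$ and $w^c$ give
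$$c(x,y)+p(y)=w(x)\le c(x,z)+p(z)\qquad\forall z\in Q.$$
So $y\in T_p(x)\cap Q_1$ and $w(x)-c(x,y)=p(y)$. Hence $j_w\le r_p$, and Lemma \ref{lemenv} yields $J(w)\le R(\widehat p)\le R(q)$.

Now take $w=w_{opt}\in\W$, fix $x$, and let $y\in Q_1$ attain the minimum defining $w(x)$. Then $w\le c(\cdot,y)+q(y)$ with equality at $x$, so $w^c(y)=-q(y)$ and $y\in\partial^{1,c}w(x)$. Consequently $j_w(x)\ge q(y)$ if $w(x)\le v_0(x)$; in particular $j_w\ge0$ on $Q$. If $y\in T_q(x)\cap Q_1$, then $y$ does attain that minimum, and $w(x)\le v_0(x)$ because $q\le p_0$. Therefore $j_w\ge r_q$ and $J(w_{opt})\ge R(q)$.
\end{proof}

Theorems \ref{main} and \ref{mainw} give both assertions of \cite[Theorem 5.3]{bc}, and Theorem \ref{main} also gives an optimal price for the first model.

\section{Examples}

\subsection{Metric costs}
If $c$ is the distance $d$ of $Q$, then $\delta=d$. For $q\in\K$ we have $x\in T_q(x)$, while every $y\in T_q(x)$ satisfies $q(y)\le q(x)$. In the first model this gives $r_q=q$. The largest element of $\K$, namely $\inf_{z}\{p_0(z)+d(\cdot,z)\}$, is therefore optimal for every $f$. This is \cite[Theorem 3.1]{bc}.

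\subsection{The quadratic cost}
If $Q\subset\R^N$ and $c(x,y)=|x-y|^2/2$, then
$$\delta(y,z)=\max_{x\in Q}\Big|(z-y)\cdot\Big(x-\frac{y+z}{2}\Big)\Big|\le\operatorname{diam}(Q)\,|y-z|.$$
In both models there is thus an optimal price whose restriction to $Q_1$ is Lipschitz with constant $\operatorname{diam}(Q)$.

\subsection{A one-dimensional example}
In the second model take $Q=[0,1]$, $Q_0=(0,1)$, $c(x,y)=|x-y|$, $p_0=1$ on $Q_0$, and let $f$ be the Dirac mass at $0$. Then $v_0\equiv1$ and $J\le1$. The function $w(x)=1+x$ belongs to $\W$ (take $u(0)=-1$ and $u(1)=-2$) and has $J(w)=1$. However $-w^c(1)=2$, so the price equal to $p_0$ on $Q_0$ and to $-w^c$ on $Q_1$ is not l.s.c. Passing from an arbitrary solution of \eqref{pbw} to a solution of \eqref{pb} may therefore require a correction on $\partial Q_0$. In Theorem \ref{main} the inequality $q\le p_0$ makes this step unnecessary.

\section{Concluding remarks and related problems}

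The conditions $c\ge0$ and $c(x,x)=0$, which are assumed in \cite{bc}, were not used in the proofs. What matters is that the price enters the expenditure additively and that the functions $c(x,\cdot)$ are equicontinuous on a compact set. For this reason we do not recover the results of \cite{cz,ns} for general nonlinear preferences, or that of \cite{hn} for unbounded valuations.

The rule that ties favour the agent is essential in Lemma \ref{lemmax}. In the game between two agents proposed in \cite[Section 7]{bc} it cannot hold for both players at once, and the present argument does not address the existence of Nash equilibria for that game.

\end{document}
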